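# Resampling residuals in nonparametric autoregression: near-geometric ergodicity and Edgeworth expansions without smoothing or contraction

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Markov chain that results when a fitted autoregression is driven by the empirical distribution of its residuals. The true model is continuous, obeys a linear growth condition, and has a positive, bounded, continuous innovation density with more than two moments. It need not contract. The fit is consistent at no particular rate, and is superpolynomially close to a set of $e^{o(n)}$ Lipschitz models. We show that the fitted chain forgets its starting point geometrically fast in Wasserstein distance, down to a superpolynomially small error. For a known Lipschitz model this error is exponentially small in $n$, and the exponent is optimal up to a logarithmic factor. We also obtain Edgeworth expansions of every order for bootstrapped smooth functions of sample means. Here the summands are polynomially Lipschitz with nonsingular long-run covariance, and either they are bounded or the innovations have all moments. The unsmoothed residual bootstrap is therefore second-order correct for these statistics after standardization.

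**Keywords** Residual-based empirical distribution · Autoregression bootstrap · Geometric ergodicity · Edgeworth expansion

**Mathematics Subject Classification (2020)** 62M05 · 62M10 · 62G09 · 60J05

## 1 Introduction

An autoregressive model has two unknown parts, the autoregression function and the innovation distribution. Müller, Schick and Wefelmeyer [16] show that the empirical distribution of the residuals estimates the second part at the root-$n$ rate when the first is nonparametric. They propose this estimator for prediction and for goodness-of-fit tests. Multi-step predictions and critical values are usually computed by simulating the fitted model. This raises a basic difficulty. The true process is ergodic because its innovations have a positive density, whereas the innovations of the fitted process take only $n$ values.

The literature offers two ways around this. One is to smooth the residuals. Franke, Kreiss, Mammen and Neumann [9] prove geometric ergodicity of the smoothed bootstrap process; see [8] for kernel estimators and [20,21] for recent applications to prediction. The other is to assume that the model contracts, at least on average, and to work with weak dependence [6,18]; for linear processes see also [3]. In regression, where ergodicity is not an issue, the residual process can be bootstrapped without smoothing [19]. Second-order correctness of the residual bootstrap is due to Bose [4] for linear autoregression. It rests on the expansions of Götze and Hipp [10], which use the geometrically decaying effect of each innovation on the path. Refinements for nonlinear series are available for other resampling schemes, based on blocks [11], regeneration [1] or smooth estimators of the transition density [13].

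We show that neither smoothing nor contraction is needed, even for expansions of arbitrary order. In particular, the dynamics may be chaotic. We consider the stationary model
$$X_t=r(Z_{t-1})+\sigma(Z_{t-1})\varepsilon_t,\qquad Z_t=(X_t,\dots,X_{t-p+1}),$$
in $\mathbb R^d$, with scalar $\sigma$ and independent innovations with distribution $F$ and density $f$. Fix $0<\theta<1$ and $b\ge1$. For $z=(z_1,\dots,z_p)$ put
$$\|z\|=\max_i\theta^{i-1}|z_i|,\qquad V(z)=1+\|z\|.$$
Let $\Theta$ be the set of continuous pairs $(r,\sigma)$ with
$$|r(z)|\le\theta^p\max_i|z_i|+b,\qquad 1/b\le\sigma(z)\le b.$$
The distance between two pairs is $\sup_z(|r_1-r_2|+|\sigma_1-\sigma_2|)(z)/V(z)$. A pair is $L$-Lipschitz if $|r(z)-r(z')|+|\sigma(z)-\sigma(z')|\le L\|z-z'\|$. Our assumptions on the model are the following.

**(F)** The density $f$ is positive, bounded and continuous, and has a finite moment of order $\beta>2$.

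**(R)** The pair $\vartheta=(r,\sigma)$ belongs to $\Theta$.

We observe $Z_0,X_1,\dots,X_n$. An estimator $\hat\vartheta=(\hat r,\hat\sigma)$ gives residuals $\hat\varepsilon_j=(X_j-\hat r(Z_{j-1}))/\hat\sigma(Z_{j-1})$. Let $\hat F$ be the empirical distribution of $\hat\varepsilon_j$, $j\in J$. Here $J\subset\{1,\dots,n\}$ is any data-dependent set with $|J|/n\to1$ in probability, so trimming is allowed. The *fitted chain* is
$$X_t^*=\tilde r(Z^*_{t-1})+\tilde\sigma(Z_{t-1}^*)\varepsilon_t^*,$$
with $\varepsilon_t^*$ drawn independently from $\hat F$. The estimator $\tilde\vartheta=(\tilde r,\tilde\sigma)$ may equal $\hat\vartheta$. Letting it differ accommodates centered residuals and pilot estimators. We write $Q$ for the transition kernel of $Z_t^*$, and a star for probabilities and moments given the data.

**(E)** Both $\hat\vartheta$ and $\tilde\vartheta$ converge to $\vartheta$ in probability, uniformly on compact sets. There are numbers $L_n\ge3$, integers $m_n$ and nonrandom finite sets $\Theta_n\subset\Theta$ of $L_n$-Lipschitz pairs with
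$$m_n/\log n\to\infty,\qquad m_n\log L_n\le n,\qquad \log|\Theta_n|=o(n).$$
With probability tending to one, both estimators belong to $\Theta$ and are within distance $L_n^{-m_n}$ of $\Theta_n$.

Condition (E) involves no rate of convergence and no sample splitting. Sect. 2 shows that it allows $o(n/\log^2n)$ fitted parameters. Let $\mathcal W$ be the Wasserstein distance of order one for the norm $\|\cdot\|$.

**Theorem 1** *Suppose (F), (R) and (E) hold. There are constants $C$ and $\rho<1$ such that, with probability tending to one, $Q$ has an invariant distribution, and every invariant distribution $\hat\pi$ satisfies*
$$\mathcal W(Q^k(z,\cdot),\hat\pi)\le CV(z)\rho^{\min(k,m_n)}\qquad\text{for all } k\ge0 \text{ and all } z.$$

The error floor $\rho^{m_n}$ is smaller than every power of $1/n$. If $\vartheta$ is known and Lipschitz, we can take $m_n$ proportional to $n$, and the floor is $e^{-cn}$. The floor cannot be removed.

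**Proposition 1** *Let $d=p=1$, $\tilde r(x)=r(x)=\operatorname{dist}(x,\mathbb Z)$ and $\tilde\sigma=\sigma=1$. For every sample, every distribution $\hat\pi$ and every $k\ge1$,*
$$\sup_{0\le z\le1/2}\mathcal W(Q^k(z,\cdot),\hat\pi)\ge\tfrac18(8k)^{-n}.$$

In this model the fitted chain never satisfies a bound $CV(z)\rho^k$ for all $k$, even with constants depending on the sample. Taking $k=n^2$ shows that $e^{-cn}$ cannot be replaced by $e^{-3n\log n}$.

We turn to the accuracy of the bootstrap. Let $h$ map $\mathbb R^{dp}$ into $\mathbb R^l$, and put $S_n=\sum_{t=1}^nh(Z_t)$, $\mu=Eh(Z_0)$ and $\Sigma_n=\operatorname{Var}(S_n)/n$. Statistics involving more lags are covered by increasing $p$.

**(H)** For some constants $C$ and $\kappa\ge0$,
$$|h(z)-h(z')|\le C(V(z)+V(z'))^\kappa\|z-z'\|.\tag{1.1}$$
Either $h$ is bounded or $F$ has all moments. The matrix $\Sigma=\lim\Sigma_n$ is nonsingular.

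Let $g(x,y)$ be a real function that is infinitely differentiable near $(\mu,\mu)$ and vanishes for $x=y$. Write $\dot g(y)$ for its gradient in $x$ at $(y,y)$, and assume $\dot g(\mu)\ne0$. We consider
$$T_n=n^{1/2}g(S_n/n,\mu)/\tau_n,\qquad\tau_n^2=\dot g(\mu)^\top\Sigma_n\dot g(\mu).$$
Start the fitted chain at $Z_0^*=Z_0$. Define $T_n^*$ in the same way from $S_n^*=\sum_{t=1}^nh(Z_t^*)$, $\mu^*=E^*S_n^*/n$ and $\Sigma_n^*=\operatorname{Var}^*(S_n^*)/n$. Fix $N\ge1$. Let $\chi_n$ and $\chi_n^*$ collect the cumulants of $S_n$ and $S_n^*$ of orders $1,\dots,N+2$, divided by $n$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Theorem 2** *Suppose (F), (R), (E) and (H) hold. Then $\chi_n$ has a limit $\chi$, and $\chi_n^*\to\chi$ in probability. There are polynomials $\Pi_j(\cdot\,;x)$, with coefficients smooth in $x$ near $\chi$, such that*
$$\sup_t\Big|\mathbb P(T_n\le t)-\Phi(t)-\varphi(t)\sum_{j=1}^Nn^{-j/2}\Pi_j(t;\chi_n)\Big|=o(n^{-N/2}),$$
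$$\sup_t\Big|\mathbb P^*(T_n^*\le t)-\Phi(t)-\varphi(t)\sum_{j=1}^Nn^{-j/2}\Pi_j(t;\chi_n^*)\Big|=o_p(n^{-N/2}).$$
*In particular,*
$$\sup_t|\mathbb P^*(T_n^*\le t)-\mathbb P(T_n\le t)|=o_p(n^{-1/2}).\tag{1.2}$$

Thus the bootstrap reproduces the $n^{-1/2}$ term of the expansion however slowly $r$ is estimated. No Cramér condition has to be imposed, since it follows from (F) and (H). The theorem covers studentized statistics when they are smooth functions of means with $\tau_n=\tau_n^*=1$, as in Sect. 2. It does not cover kernel estimators or the residual empirical process. We also leave open whether $Q$ has exactly one invariant distribution.

The main idea is as follows. The kernel $Q$ is not close to the true kernel in operator norm, since it is singular with respect to it. But if the residuals were independent, each value $Q^ku(z)$ would behave, except with probability $e^{-cn}$, as though the two operators were close. This probability is small enough to absorb a union bound over the fitted models and a change of measure that makes most residuals independent.

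Applications are given in Sect. 2. Sects. 3 and 4 derive the two theorems from a single estimate, Proposition 2. Sect. 5 contains auxiliary results, and Sect. 6 proves that estimate.

## 2 Applications

*Sieves and neural networks.* Suppose consistent estimators take their values in a subfamily of $\Theta$ with $D_n\ge1$ real parameters. Assume that the parameters, the Lipschitz constants of the members and the Lipschitz constant of the parametrization are bounded by a power of $n$. A net in the parameter space gives $\log|\Theta_n|=O(D_nm_n\log n)$. Hence (E) holds if $D_n=o(n/\log^2n)$, with any $m_n$ such that $\log n\ll m_n\ll n/(D_n\log n)$. If the innovations have mean zero, centering the residuals at their mean $\bar\varepsilon$ amounts to taking $\tilde r=\hat r-\hat\sigma\bar\varepsilon$. This adds $d$ parameters and enlarges $b$.

*The local linear smoother.* Assume the conditions of Theorem 1 in [16], which imply (F) and (R) with $d=p=1$ and $\sigma=1$. By (3.8) and (3.9) there, the local linear smoother is uniformly consistent on an expanding interval $I_n$ of length $O(\log n)$. Evaluate it on $I_n\cap n^{-1/2}\mathbb Z$, interpolate linearly, and extend by constants. With probability tending to one, the result obeys the growth condition with $b+1$ in place of $b$. It has $O(n^{1/2}\log n)$ parameters, so (E) holds with $m_n\sim n^{1/2}/\log^3n$. We may take $J=\{j:X_{j-1}\in I_n\}$. Theorem 1 then applies with no further assumption, and Theorem 2 applies to every bounded Lipschitz $h$ with nonsingular $\Sigma$.

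*Weak dependence.* The proof of Theorem 1 shows that $\hat\pi V\le C$. Hence any two invariant distributions are within Wasserstein distance $C\rho^{m_n}$. For a stationary version of the fitted chain, a bounded function $Y$ of its past up to time zero, and a Lipschitz function $u$,
$$|\operatorname{Cov}^*(Y,u(Z_k^*))|\le C\|Y\|_\infty\operatorname{Lip}(u)\rho^{\min(k,m_n)}.$$
Covariance bounds of this type are obtained in [6] from contraction.

*Bootstrap-$t$ in a chaotic model.* Let $X_t=\lambda\sin X_{t-1}+\varepsilon_t$, where the innovations satisfy (F) and have mean zero and all moments. For normal innovations and large $\lambda$, the Lyapunov exponent $E\log|\lambda\cos X_0|$ is positive, so the model expands on average. Estimate $\lambda$ by least squares and center the residuals. Take $p=2$ and
$$h(Z_t)=(X_t\sin X_{t-1},\ \sin^2X_{t-1},\ X_t^2),\qquad g(x,y)=\frac{(x_1/x_2-y_1/y_2)\,x_2^{1/2}}{(x_3-x_1^2/x_2)^{1/2}}.$$
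Then $n^{1/2}g(S_n/n,\mu)$ is the usual $t$-ratio. Its linear part is a standardized martingale, both for the data and for the bootstrap, so $\tau_n=\tau_n^*=1$.

If $v^\top\Sigma v=0$, then $v^\top h$ is a coboundary plus a constant. In that case $v^\top(h(x_2,x_1)+h(x_3,x_2))$ is free of $x_2$, which forces $v=0$. Thus (H) holds, and (1.2) shows that the bootstrap-$t$ is second-order correct for every $\lambda$.

## 3 Proof of Theorem 1

From now on (F), (R) and (E) are in force, and $C$ and $c$ are positive constants that may change from line to line. For $\vartheta'=(r',\sigma')\in\Theta$ put
$$\Psi_{\vartheta'}(z,y)=(r'(z)+\sigma'(z)y,z_1,\dots,z_{p-1}).$$
The choice of norm gives
$$\|\Psi_{\vartheta'}(z,y)\|\le\theta\|z\|+b(1+|y|).\tag{3.1}$$
Let $P$ be the transition kernel of $Z_t$, and $\pi$ its stationary distribution. For complex measurable $u$ write $\|u\|_V=\sup|u|/V$. Operator norms refer to this norm. The kernel $P^p$ has a positive continuous density, and (3.1) gives a geometric drift condition. By Theorem 16.0.1 of [15], there is a $\rho<1$ with
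$$\|P^ku-\pi u\|_V\le C\rho^k\|u\|_V.\tag{3.2}$$

The variables $U_j=b(\|Z_j\|+\|Z_{j-1}\|+b)$ are stationary and ergodic. By (3.1) they have as many moments as $F$. The $j$-th residual computed from any pair in $\Theta$ is bounded by $U_j$. With probability tending to one,
$$|J|\ge n/2,\qquad\max_{j\le n}U_j\le n,\qquad\frac1n\sum_{j=1}^nU_j^2\le C.\tag{3.3}$$
On this event, (3.1) and Minkowski's inequality give
$$\Big(\int\|x\|^2Q^k(z,dx)\Big)^{1/2}\le\theta^k\|z\|+C.\tag{3.4}$$
The same bound holds for $P$.

Fix a function $h$ satisfying (1.1). For $\omega=(s,\iota)\in\mathbb R^l\times\{0,1\}$ define
$$A_\omega(\vartheta',y)u(z)=(e^{is^\top h}u)(\Psi_{\vartheta'}(z,y))-\iota\,(e^{is^\top h}u)(\Psi_{\vartheta'}(0,y)).$$
By (3.1), this operator has norm at most $4b(1+|y|)$. Put $A_\omega(\vartheta',G)=\int A_\omega(\vartheta',y)G(dy)$. We call a set $\Omega$ of indices *stable* if, for some $k_0$,
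$$\sup_{\omega\in\Omega}\|A_\omega(\vartheta,F)^{k_0}\|\le1/4.$$
The next result transfers stability from the true model to the fitted one. It is proved in Sect. 6.

**Proposition 2** *Let $\Omega$ be stable. There are constants $C$ and $\gamma,\rho\in(0,1)$ with the following property. Put $R_n=\exp(\gamma m_n)$. Let $\mathcal U_n$ be a nonrandom set of at most $R_n$ functions, each bounded by 1 and with Lipschitz constant at most $R_n$. Then, with probability tending to one,*
$$|A_\omega(\tilde\vartheta,\hat F)^ku(z)|\le C\rho^kV(z)$$
*simultaneously for $k\le\gamma m_n$, $u\in\mathcal U_n$, $\|z\|\le R_n$, and $\omega\in\Omega$ with $|s|\le R_n$.*

To prove Theorem 1, take $\omega=(0,1)$. Then
$$A_\omega(\tilde\vartheta,\hat F)^ku=Q^ku-Q^ku(0),$$
and $\{\omega\}$ is stable by (3.2). Choose $\alpha>0$ with $e^{\alpha(3dp+3)}\rho\le1$, and put $R=e^{\alpha k}$.

Let $u_{ki}$ be the partition of unity formed by products of univariate hat functions, with nodes $x_i\in R^{-1}\mathbb Z^{dp}$. Keep the nodes with $\|x_i\|\le R^2$. There are at most $CR^{3dp}$ of them, and each $u_{ki}$ has Lipschitz constant at most $CR$. For a small $\gamma_1\le\gamma$, the retained functions with $k\le\gamma_1m_n$ form an admissible set $\mathcal U_n$.

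Let $u$ be 1-Lipschitz with $u(0)=0$, and put $\bar u=\sum u(x_i)u_{ki}$, summed over the retained nodes. Then $|u-\bar u|\le C/R+CV^2/R^2$. For $\|z\|\le R$, Proposition 2 and (3.4) give
$$|Q^ku(z)-Q^ku(0)|\le CR^{3dp+2}\rho^kV(z)+C/R+CV^2(z)/R^2\le CV(z)/R.$$
For $\|z\|>R$, (3.4) bounds the left side by $\theta^k\|z\|+C\le C(\theta^k+1/R)V(z)$. With $\rho_1=\max(\theta,e^{-\alpha})$ we obtain
$$|Q^ku(z)-Q^ku(0)|\le C\rho_1^kV(z),\qquad k\le\gamma_1m_n,\tag{3.5}$$
for all $z$ and all 1-Lipschitz $u$.

The kernel $Q$ is Feller, so (3.4) yields an invariant distribution. Every invariant $\hat\pi$ satisfies
$$\int\min(\|z\|,M)\,\hat\pi(dz)\le\int\min(\theta^k\|z\|+C,M)\,\hat\pi(dz).$$
Letting $k\to\infty$ and then $M\to\infty$ gives $\hat\pi V\le C$. Integrating (3.5) now shows that
$$|Q^ku-\hat\pi u|\le C\rho_1^kV\qquad\text{for } k\le m=\lfloor\gamma_1m_n\rfloor.$$
For $k>m$ write $Q^ku-\hat\pi u=Q^{k-m}(Q^mu-\hat\pi u)$ and use (3.4). Kantorovich duality gives Theorem 1 with $\rho=\rho_1^{\gamma_1}$. □

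*Proof of Proposition 1* By Dirichlet's approximation theorem, there is an integer $1\le q\le(8k)^n$ with $\operatorname{dist}(q\hat\varepsilon_j,\mathbb Z)\le1/(8k)$ for all $j$. Put $u(x)=\operatorname{dist}(qx,\mathbb Z)$. Since $r(x)=\pm x$ modulo 1, we have $u\circ r=u$. Hence $u(X_t^*)$ changes by at most $1/(8k)$ in each step. It follows that $Q^ku(0)\le1/8$ and $Q^ku(1/(2q))\ge3/8$. As $u$ is $q$-Lipschitz, the two $k$-step distributions are at least $1/(4q)$ apart. One of them is at least $1/(8q)$ away from $\hat\pi$. □

## 4 Proof of Theorem 2

The proof adapts Nagaev's method [17]. The fitted operators need not have a spectral gap, so a truncated renewal equation takes the place of spectral perturbation theory. We need the following lemma, proved in Sect. 5.

**Lemma 1** *Suppose (H) holds. Then (a) the set $\{(s,1):|s|\le s_0\}$ is stable for some $s_0>0$, and (b) the set $\{(s,0):|s|\ge\epsilon\}$ is stable for every $\epsilon>0$.*

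On $\{j:U_j\le M\}$, the differences $\hat\varepsilon_j-\varepsilon_j$ tend to zero uniformly in probability. As $M$ is arbitrary, $\hat F\to F$ weakly in probability. By passing to almost surely convergent subsequences, we may fix the data and assume the following.

- We have $\hat F\to F$ weakly and $\tilde\vartheta\to\vartheta$ locally uniformly.
- The bounds (3.3) hold eventually. If $F$ has all moments, the averages of all powers of $U_j$ stay bounded.
- The conclusion of Proposition 2 holds eventually, with $\mathcal U_n=\{1\}$, for set (a) and for set (b) with each rational $\epsilon$.

Then each moment of $h(Z_t^*)$ is bounded uniformly in $n$ and $t$. Started at $Z_0$ or at $0$, the fitted chain never leaves a ball of radius $Cn\le R_n$.

We treat both chains at once and drop the stars. Thus $Q$ may also stand for $P$, for which the bounds of Proposition 2 follow directly from stability. Let $\nu$ be the initial distribution, and put
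$$Q_su=Q(e^{is^\top h}u),\qquad\psi_k(s)=Ee^{is^\top S_k}=\nu Q_s^k1,\qquad m=\lfloor\gamma m_n\rfloor.$$
We write $O(n^{-\infty})$ for a term smaller than every power of $1/n$.

*Large frequencies.* Lemma 1(b), Proposition 2 and (3.4) give, for fixed positive $\epsilon$ and $D$,
$$|\psi_n(s)|\le\nu Q^{n-m}|Q_s^m1|\le C\rho^m=O(n^{-\infty}),\qquad\epsilon\le|s|\le n^D.\tag{4.1}$$

*Small frequencies.* Let $|s|\le s_0$. Define $u_0=1$ and
$$q_j=Q_su_j(0),\qquad u_{j+1}=Q_su_j-q_j,\qquad a_j=\nu u_j.$$
Then $u_j=A_{(s,1)}^j1$. Iterating the identity $Q_su_j=u_{j+1}+q_j$ gives
$$\psi_k=\sum_{j<\min(k,m)}q_j\psi_{k-1-j}+\xi_k,\tag{4.2}$$
where $\xi_k=a_k$ for $k<m$ and $\xi_k=\nu Q_s^{k-m}u_m$ for $k\ge m$. By Lemma 1(a), Proposition 2 and (3.4),
$$|a_j|+|q_j|\le C\rho^j\quad(j\le m),\qquad|\xi_k|\le C\rho^m\quad(k\ge m).$$

We also need derivatives in $s$. Each of $a_j$ and $q_j$ is a signed sum of at most $2^j$ characteristic functions. These belong to sums of at most $j+1$ values of $h$ along a chain that is reset to $0$ at prescribed times. Hence their $C^{i'}$ norms are at most $C_{i'}(j+1)^{i'}2^j\le C'_{i'}3^j$. On a ball we have the Landau–Kolmogorov inequality
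$$\|v\|_{C^i}\le C\|v\|_\infty^{1-i/i'}\|v\|_{C^{i'}}^{i/i'},\qquad i<i'.\tag{4.3}$$
Taking $i'$ large gives $\|a_j\|_{C^i}+\|q_j\|_{C^i}\le C_i\rho^{j/2}$ for every $i$.

For complex $|w|\le\rho^{-1/3}$, put
$$a(w,s)=\sum_{j<m}a_jw^j,\qquad B(w,s)=1-\sum_{j<m}q_jw^{j+1}.$$
All derivatives of these functions are bounded uniformly in $n$. Moreover, $a(w,0)=1$ and $B(w,0)=1-w$. Let $w_1=\rho^{-1/4}$. By Rouché's theorem and the implicit function theorem, there is an $s_1>0$, not depending on $n$, such that the following holds for $|s|\le s_1$. The function $B(\cdot,s)$ is bounded away from zero on $|w|=w_1$ and has exactly one zero $e^{-\Lambda_n(s)}$ inside this circle. The zero is simple, $\Lambda_n(0)=0$, and all derivatives of $\Lambda_n$ are bounded uniformly in $n$.

By the residue theorem, the Taylor coefficients of $1/B(\cdot,s)$ are
$$\alpha_k=-e^{(k+1)\Lambda_n}/\partial_wB(e^{-\Lambda_n},s)+O(w_1^{-k}).$$
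Equation (4.2) says that $\psi_n=\sum_{k=0}^n\xi_k\alpha_{n-k}$. Therefore
$$\psi_n=e^{n\Lambda_n+\Gamma_n}+O\big(w_1^{-n}+n\rho^m(1+|e^{n\Lambda_n}|)\big),\qquad e^{\Gamma_n}=-\frac{e^{\Lambda_n}a(e^{-\Lambda_n},s)}{\partial_wB(e^{-\Lambda_n},s)}.$$
After decreasing $s_1$ we have $|e^{\Gamma_n}-1|\le1/2$. We take $\Gamma_n(0)=0$, and all derivatives of $\Gamma_n$ are uniformly bounded. Since $|\psi_n|\le1$ and $n\rho^m\to0$, the last display forces $|e^{n\Lambda_n}|\le C$. We arrive at
$$\psi_n(s)=\exp(n\Lambda_n(s)+\Gamma_n(s))+O(n^{-\infty}),\qquad|s|\le s_1.\tag{4.4}$$

*Cumulants.* The $i'$-th derivatives of the remainder in (4.4) are $O(n^{i'})$. By (4.3), all its derivatives are therefore $O(n^{-\infty})$. So the derivatives of $n\Lambda_n+\Gamma_n$ at zero agree with those of $\log\psi_n$ up to $O(n^{-\infty})$.

For fixed $j$ and $s$, the coefficient $q_j(s)$ of the fitted chain converges to that of the true chain, because $\hat F\to F$ and $\tilde\vartheta\to\vartheta$. In view of the geometric bounds, the functions $B(\cdot,s)$ of the two chains have the same uniform limit. By Hurwitz's theorem, the two sequences $\Lambda_n$ have the same pointwise limit. Their derivatives converge as well, being uniformly bounded in every order. Thus $\chi_n$ and $\chi_n^*$ have a common limit. In particular, $\Sigma_n\to\Sigma$ for both chains.

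*Inversion.* Put $W=(n\Sigma_n)^{-1/2}(S_n-ES_n)$. Let $e_n$ be its formal Edgeworth density with $N$ correction terms. This is the standard normal density times a polynomial in $w$ and $n^{-1/2}$ whose coefficients are smooth in $\chi_n$. We compare the Fourier transforms of $W$ and $e_n$ in three ranges.

For $|t|\le\log n$, Taylor expansion of (4.4) shows that they differ by $O(n^{-(N+1)/2}\log^Cn)$. Since $\Sigma$ is nonsingular, there is an $\epsilon>0$ with $\operatorname{Re}(n\Lambda_n+\Gamma_n)(s)\le1-cn|s|^2$ for $|s|\le\epsilon$. Hence both transforms are $O(n^{-\infty})$ for $|t|\ge\log n$ as long as $|(n\Sigma_n)^{-1/2}t|\le\epsilon$. By (4.1), they remain $O(n^{-\infty})$ up to $|t|=n^{2N+2}$.

Let $Y$ be independent of $W$, with $E|Y|<\infty$ and with characteristic function supported by the unit ball. Put $W'=W+n^{-2N-2}Y$. By Fourier inversion and the Lipschitz continuity of $e_n$, the density of $W'$ equals $e_n+O(n^{-(N+1)/2}\log^Cn)$ uniformly. Integrate this over $|w|\le\log n$. The function $e_n$ has integral one and absolute mass $O(n^{-\infty})$ outside this ball. Consequently,
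$$\sup_{\mathcal B\text{ Borel}}\Big|\mathbb P(W'\in\mathcal B)-\int_{\mathcal B}e_n\Big|=o(n^{-N/2}).\tag{4.5}$$

Now $T_n=G_n(W)$, where
$$G_n(w)=n^{1/2}g(\mu_n+n^{-1/2}\Sigma_n^{1/2}w,\mu_n)/\tau_n,\qquad\mu_n=ES_n/n.$$
Rotate the coordinates, smoothly in $\chi_n$, so that $\nabla G_n(0)$ is the first unit vector. For $|w|\le C\log n$,
$$G_n(w)=w_1+\sum_{j=1}^Nn^{-j/2}g_j(w)+O(n^{-(N+1)/2}\log^Cn).$$
Here the $g_j$ are polynomials with coefficients smooth in $\chi_n$, and the expansion may be differentiated. By (4.5) and Markov's inequality for $|Y|$, we have $|T_n-G_n(W')|\le2n^{-N-1}$ outside an event of probability $o(n^{-N/2})$.

The last step is the delta method for Edgeworth expansions [2, Lemma 2.1]. On the cube $\max_i|w_i|\le\log n$, replace $w_1$ by the new variable $y=G_n(w)$. The inverse map and its Jacobian have polynomial expansions of the same form. Insert these into $e_n$, expand, and integrate out $w_2,\dots,w_l$. The integral of $e_n$ over the part of the cube where $G_n\le t$ becomes
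$$\Phi(t)+\varphi(t)\sum_{j=1}^Nn^{-j/2}\Pi_j(t;\chi_n)+o(n^{-N/2}),$$
uniformly in $t$. The coefficients of $\Pi_j$ are polynomials in those of $e_n$ and the $g_j$. They are therefore the same smooth functions of the cumulants for both chains. The leading terms are Lipschitz in $t$, so a shift by $2n^{-N-1}$ is negligible. Together with (4.5), this proves both expansions. Taking $N=1$ gives (1.2). □

## 5 Technical details

We first show that stability survives perturbations that are small only on compact sets. This is an elementary instance of the weak perturbation principle of Keller and Liverani [14]; see [7] for autoregressive kernels.

**Lemma 2** *Let $\Omega$ be stable. There are $\eta>0$, $C_0\ge1$ and $\rho_0\in(0,1)$ such that*
$$\|A_\omega(\vartheta',G)^k\|\le C_0\rho_0^k,\qquad k\ge0,\ \omega\in\Omega,$$
*whenever $\vartheta'\in\Theta$ and the distribution $G$ satisfy*
$$\sup_{\|z\|\le1/\eta}(|r'-r|+|\sigma'-\sigma|)(z)\le\eta,\qquad\int(1+|y|)\,|G-F|(dy)\le\eta.\tag{5.1}$$

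*Proof* Write $A'=A_\omega(\vartheta',G)$ and $A=A_\omega(\vartheta,F)$, and let $\eta\to0$. All statements below are uniform in $\omega\in\Omega$, in $\|u\|_V\le1$, and in $(\vartheta',G)$ subject to (5.1).

Location and scale changes act continuously on $L^1((1+|x|)dx)$. Hence the two transition distributions from $z$ become close in $V$-weighted total variation, uniformly for $z$ in a ball. Thus $(A'-A)u\to0$ uniformly on balls. The same follows for $(A'^k-A^k)u$, by induction from
$$A'^k-A^k=(A'-A)A'^{k-1}+A(A'^{k-1}-A^{k-1}).$$
For the second term we use that, if $|v|\le CV$, then for every $M$
$$|Av(z)|\le P|v|(z)+P|v|(0)\le2\sup_{\|x\|\le M}|v(x)|+CV^2(z)/M.$$

Next, (3.1) shows that $|v|\le\alpha_1\|z\|+\alpha_2$ implies $|A'v|\le\theta\alpha_1\|z\|+C(\alpha_1+\alpha_2)$. Hence
$$|A'^ku(z)|\le\theta^k\|z\|+C_k.$$
Fix a multiple $k$ of $k_0$ with $\theta^k\le1/4$. For $\|z\|>4C_k$ we get $|A'^ku(z)|\le V(z)/2$. On the remaining ball the same bound holds for small $\eta$, because $\|A^k\|\le1/4$. So $\|A'^k\|\le1/2$. Since also $\|A'\|\le C$, the lemma follows. □

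*Proof of Lemma 1* (a) Put $A=A_{(0,1)}(\vartheta,F)$ and $A'=A_{(s,1)}(\vartheta,F)$. As $s\to0$, we have $(A'-A)u\to0$ uniformly on balls and uniformly in $\|u\|_V\le1$. The proof of Lemma 2 applies to these operators. It gives $\|A'^{2k}\|\le1/4$ for some $k$ and all small $s$.

(b) Put
$$H(x_1,\dots,x_{2p-1})=\sum_{t=p}^{2p-1}h(x_t,\dots,x_{t-p+1}).$$
This function is locally Lipschitz and collects the summands that contain $x_p$. Suppose $v^\top H$ is free of $x_p$. Then $v^\top S_n$ does not depend on $X_1,\dots,X_{n-p+1}$. Setting these variables to zero shows that $\operatorname{Var}(v^\top S_n)$ is bounded, and so $v=0$ by (H).

It follows that the essential ranges of the $d$ partial derivatives of $H$ with respect to $x_p$ together span $\mathbb R^l$. We can therefore choose $l$ such derivatives, repetitions allowed, that are linearly independent on a set of positive measure when evaluated at $l$ separate arguments.

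Let $k=2pl$, and divide $(X_1,\dots,X_k)$ into $l$ blocks of length $2p$. From the $p$-th vector of each block take the coordinate just chosen. Call these $l$ coordinates $y$ and the others $y'$. Then $Z_k$ depends on $y'$ only, and
$$S_k=H_0(Z_0,y')+H_1(y,y').$$
The Jacobian of $H_1$ in $y$ is nonzero on a subset of positive measure of some cube $\mathcal C\times\mathcal C'$.

By the area formula, for a set of $y'$ of positive measure, the image of Lebesgue measure on $\mathcal C$ under $H_1(\cdot,y')$ has a nonzero absolutely continuous part. Such a measure satisfies Cramér's condition, by the Riemann–Lebesgue lemma. Therefore
$$\int_{\mathcal C'}\sup_{|s|\ge\epsilon}\Big|\int_{\mathcal C}e^{is^\top H_1(y,y')}dy\Big|\,dy'<|\mathcal C|\,|\mathcal C'|.$$
Given $Z_0=z$ with $\|z\|\le M$, the density of $(X_1,\dots,X_k)$ is bounded below on the cube by a positive constant. Splitting off this uniform part yields a $\delta\in(0,1)$ such that $P_s=A_{(s,0)}(\vartheta,F)$ satisfies
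$$|P_s^ku(z)|\le1-\delta\qquad\text{for }|u|\le1,\ \|z\|\le M,\ |s|\ge\epsilon.$$

We finish with a weighted norm, as in [12]. By (3.4), $\int\|x\|P^k(z,dx)\le\theta\|z\|+C_2$ for some $C_2$. Take $M=2C_2/(1-\theta)$ and $V'(z)=1+\alpha\|z\|$ with $\alpha=\delta/(2C_2)$. If $|u|\le V'$, write $u$ as the sum of a function bounded by 1 and one bounded by $\alpha\|z\|$. Then
$$|P_s^ku(z)|\le\begin{cases}1-\delta/2+\alpha\theta\|z\|,&\|z\|\le M,\\ 1+\alpha(1+\theta)\|z\|/2,&\|z\|>M.\end{cases}$$
Both bounds are at most $\rho'V'(z)$ for some $\rho'<1$. Since $V'$ and $V$ give equivalent norms, (b) follows. □

The next lemma is the source of the exponential probabilities. Counting words in which no letter occurs only once is a standard device in the spectral theory of random graphs [5]. We apply it to single values of operator powers.

**Lemma 3** *Let $\bar A$ be an operator with $\|\bar A^k\|\le C_0\rho_0^k$ for all $k\ge0$, where $C_0\ge1$ and $0<\rho_0<1$. Let $\zeta_1,\dots,\zeta_n$ be independent, centered random complex kernels of operator norm at most $K$, where $K\ge1$. Put $A=\bar A+n^{-1}\sum_i\zeta_i$ and $\rho=\rho_0^{1/4}$. There is a $c>0$, depending only on $C_0$ and $\rho_0$, such that for fixed $z$, fixed $u$ with $\|u\|_V\le1$, and $k\le cn/K^2$,*
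$$\mathbb P\big(|A^ku(z)|>C_0\rho^kV(z)\big)\le\exp(-cn/K^2).$$

*Proof* We may assume $k\ge1$. Put $Y=A^ku(z)/(C_0V(z))$, and let $q$ be even with $qk\le n$. Write $|Y|^q=Y^{q/2}\bar Y^{q/2}$ and expand all $qk$ operator factors.

Consider a term in which $j$ factors are $\zeta_{i_1}/n,\dots,\zeta_{i_j}/n$ and the rest are $\bar A$. Its modulus is at most $(C_0K/n)^j\rho_0^{qk-j}$. Its expectation vanishes if some index occurs exactly once. Otherwise at most $j/2$ distinct indices occur. For $j\ge2$, the number of such sequences is at most
$$\binom n{\lfloor j/2\rfloor}(j/2)^j\le(2en/j)^{j/2}(j/2)^j\le(2nqk)^{j/2}.$$
Summing over the positions of the $j$ factors and over $j$ gives
$$E|Y|^q\le\big(\rho_0+C_0K(2qk/n)^{1/2}\big)^{qk}.$$
Choose $c_1\le1$ with $\rho_0+C_0(2c_1)^{1/2}\le\rho^2$. If $k\le c_1n/(4K^2)$, there is an even $q$ with $c_1n/(2K^2)\le qk\le c_1n/K^2$. Markov's inequality then gives $\mathbb P(|Y|>\rho^k)\le\rho^{qk}$, which proves the claim. □

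## 6 Proof of Proposition 2

Take $\eta$, $C_0$ and $\rho_0$ from Lemma 2, and put $\rho=\rho_0^{1/4}$. We shall choose, in this order, a large constant $M$, a small constant $\gamma'\le1$, and a smaller constant $\gamma$. Put $\epsilon=M^{-\beta}$. Let $F_M$, with density $f_M$, be $F$ conditioned on $|y|\le M$.

*Step 1: good and bad residuals.* For $\vartheta_1=(r_1,\sigma_1)\in\Theta_n$ put
$$y_j=(X_j-r_1(Z_{j-1}))/\sigma_1(Z_{j-1}).$$
Given $Z_0$, the vector $(y_1,\dots,y_n)$ is a triangular bijective transform of the data. Its density is $\prod_jf_j(y_j)$, where
$$f_j(y)=\lambda_j^df(\lambda_jy+\Delta_j),\qquad\lambda_j=\frac{\sigma_1}{\sigma}(Z_{j-1}),\qquad\Delta_j=\frac{r_1-r}{\sigma}(Z_{j-1}).$$
We always have $f_j\le C_f=\max(1,b^{2d}\|f\|_\infty)$.

Now let $\vartheta_1$ and $\vartheta_2$ be nearest points of $\Theta_n$ to $\hat\vartheta$ and $\tilde\vartheta$. Put $I=\{j\in J:U_j\le M\}$, and let $I^c$ be its complement in $\{1,\dots,n\}$. With probability tending to one, $\vartheta_2$ satisfies the first condition in (5.1), and
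$$f_j(y_j)\le(1+\epsilon)f_M(y_j),\qquad j\in I,\tag{6.1}$$
$$|I^c|\le C_1\epsilon n,\qquad\sum_{j\in I^c}(1+|y_j|)\le C_1M^{1-\beta}n.\tag{6.2}$$
Here $C_1$ does not depend on $M$. To see (6.1), note that $j\in I$ implies $|y_j|\le M$ and $\|Z_{j-1}\|\le M$. Then use the consistency of $\vartheta_1$ and the positivity and continuity of $f$. The bounds (6.2) follow from $1+|y_j|\le2U_j$, the ergodic theorem, $EU_1^\beta<\infty$ and $|J|/n\to1$.

*Step 2: change of measure.* In this step we fix nonrandom $\vartheta_1,\vartheta_2\in\Theta_n$, with $\vartheta_2$ as in (5.1). We also fix sets $I\subset J$ with $|I^c|\le C_1\epsilon n$, and we fix $\omega\in\Omega$, $u\in\mathcal U_n$, $z$ and $k$. Let $G$ be the empirical distribution of $y_j$, $j\in J$. Let $\mathcal E$ be the event that (6.1) and (6.2) hold and
$$|A_\omega(\vartheta_2,G)^ku(z)|>C_0\rho^kV(z).\tag{6.3}$$

Suppose first that the $y_j$ with $j\in I^c$ are fixed numbers obeying (6.2), and that the others are independent with distribution $F_M$. The mean of $G$ is then
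$$\bar G=\frac1{|J|}\Big(|I|F_M+\sum_{j\in J\setminus I}\delta_{y_j}\Big).$$
For large $M$ we have $|J|\ge n/2$, and $\bar G$ satisfies the second condition in (5.1). By Lemma 2, we may apply Lemma 3 with $\bar A=A_\omega(\vartheta_2,\bar G)$ and
$$\zeta_j=\frac n{|J|}\big(A_\omega(\vartheta_2,y_j)-A_\omega(\vartheta_2,F_M)\big)\mathbf 1[j\in I],\qquad K=32bM.$$
Hence (6.3) has probability at most $\exp(-c_2n/M^2)$ for $k\le c_2n/M^2$. The constant $c_2$ does not depend on $M$.

We return to the actual distribution. On $\mathcal E$, its density given $Z_0$ is at most
$$(1+\epsilon)^nC_f^{|I^c|}\prod_{j\in I}f_M(y_j).$$
For large $M$, (6.2) confines the remaining coordinates to the set $\sum_{j\in I^c}|y_j|\le n$. The volume of this set is at most
$$e^{\epsilon n}\Big(\int e^{-\epsilon|y|}dy\Big)^{|I^c|}=e^{\epsilon n}(C\epsilon^{-d})^{|I^c|}.$$
Integrating first over the coordinates in $I$, we obtain
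$$\mathbb P(\mathcal E)\le\exp\big(CnM^{-\beta}\log M-c_2n/M^2\big).$$
The number of possible pairs $(I,J)$ is at most
$$\sum_{i\le C_1\epsilon n}\binom ni2^i\le\exp(CnM^{-\beta}\log M).$$
Since $\beta>2$, we can fix $M$ so large that the union of the events $\mathcal E$ over all $(I,J)$ has probability at most $e^{-c_3n}$, with $c_3>0$.

*Step 3: union bound.* Put $\delta=L_n^{-\gamma'm_n}$. Choose $\delta$-nets of the ball $\|z\|\le R_n$ and of the set $\{\omega\in\Omega:|s|\le R_n\}$, consisting of points of these sets. Points of the second net approximate $s$ and match $\iota$. Since $m_n\log L_n\le n$, the number of choices of $\vartheta_1$, $\vartheta_2$, $u$, $k\le\gamma m_n$ and the net points is at most
$$\exp\big(o(n)+C(\gamma+\gamma')n\big).$$
Take $\gamma'$ small, and $\gamma\le\min(\gamma',c_2/M^2)$. With probability tending to one, none of the corresponding events $\mathcal E$ occurs. By Step 1, for the data-dependent $\vartheta_1$, $\vartheta_2$ and $J$ we then have
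$$|A_{\omega'}(\vartheta_2,G)^ku(z')|\le C_0\rho^kV(z')\tag{6.4}$$
at all net points $\omega'$ and $z'$.

*Step 4: removing the nets.* Let $\omega'$ and $z'$ be net points within $\delta$ of $\omega$ and $z$. Expand $A_\omega(\tilde\vartheta,\hat F)^ku(z)$ into at most $2^k$ signed terms. Each is the expectation of $u(Z^*_k)\exp(is^\top\sum_{t\le k}h(Z^*_t))$ for a chain whose state is reset to $0$ before prescribed steps. Expand $A_{\omega'}(\vartheta_2,G)^ku(z')$ in the same way. Couple corresponding chains by drawing the same index $j\in J$ at each step.

For large $n$ we have $n\le R_n$, and both chains stay in a ball of radius $CR_n$ by (3.1) and (3.3). By (E),
$$|\hat\varepsilon_j-y_j|\le CL_n^{-m_n}U_j^2\le C\delta R_n^2.$$
The map $\Psi_{\vartheta_2}(\cdot,y_j)$ has Lipschitz constant at most $L_n(1+|y_j|)$, and the average of $1+|y_j|$ over $J$ is bounded. The expected distance $d_t$ between the two states therefore satisfies
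$$d_0\le\delta,\qquad d_t\le CL_nd_{t-1}+C\delta R_n^2.$$
Using (1.1), $|s|\le R_n$ and the Lipschitz bound on $u$, we find
$$|A_\omega(\tilde\vartheta,\hat F)^ku(z)-A_{\omega'}(\vartheta_2,G)^ku(z')|\le C(CL_n)^kR_n^{\kappa+3}\delta.$$

Since $k\le\gamma m_n$ and $L_n\ge3$, the right side is at most $C\rho^kL_n^{(C\gamma-\gamma')m_n}$, with a constant $C$ in the exponent that does not depend on $\gamma$. For small $\gamma$ it is at most $C\rho^k$. Together with (6.4) and $V(z')\le2V(z)$, this proves Proposition 2. □

## References

1. Bertail, P., Clémençon, S.: Regenerative block bootstrap for Markov chains. Bernoulli **12**, 689–712 (2006)
2. Bhattacharya, R.N., Ghosh, J.K.: On the validity of the formal Edgeworth expansion. Ann. Statist. **6**, 434–451 (1978)
3. Bickel, P.J., Bühlmann, P.: A new mixing notion and functional central limit theorems for a sieve bootstrap in time series. Bernoulli **5**, 413–446 (1999)
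4. Bose, A.: Edgeworth correction by bootstrap in autoregressions. Ann. Statist. **16**, 1709–1722 (1988)
5. Broder, A., Shamir, E.: On the second eigenvalue of random regular graphs. In: 28th Annual Symposium on Foundations of Computer Science, pp. 286–294 (1987)
6. Doukhan, P., Neumann, M.H.: The notion of ψ-weak dependence and its applications to bootstrapping time series. Probab. Surveys **5**, 146–168 (2008)
7. Ferré, D., Hervé, L., Ledoux, J.: Regular perturbation of V-geometrically ergodic Markov chains. J. Appl. Probab. **50**, 184–194 (2013)
8. Franke, J., Kreiss, J.-P., Mammen, E.: Bootstrap of kernel smoothing in nonlinear time series. Bernoulli **8**, 1–37 (2002)
9. Franke, J., Kreiss, J.-P., Mammen, E., Neumann, M.H.: Properties of the nonparametric autoregressive bootstrap. J. Time Ser. Anal. **23**, 555–585 (2002)
10. Götze, F., Hipp, C.: Asymptotic expansions for sums of weakly dependent random vectors. Z. Wahrsch. Verw. Gebiete **64**, 211–239 (1983)
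11. Götze, F., Künsch, H.R.: Second-order correctness of the blockwise bootstrap for stationary observations. Ann. Statist. **24**, 1914–1933 (1996)
12. Hairer, M., Mattingly, J.C.: Yet another look at Harris' ergodic theorem for Markov chains. In: Seminar on Stochastic Analysis, Random Fields and Applications VI, pp. 109–117. Birkhäuser, Basel (2011)
13. Horowitz, J.L.: Bootstrap methods for Markov processes. Econometrica **71**, 1049–1082 (2003)
14. Keller, G., Liverani, C.: Stability of the spectrum for transfer operators. Ann. Scuola Norm. Sup. Pisa Cl. Sci. **28**, 141–152 (1999)
15. Meyn, S.P., Tweedie, R.L.: Markov Chains and Stochastic Stability. Springer, London (1993)
16. Müller, U.U., Schick, A., Wefelmeyer, W.: Estimating the innovation distribution in nonparametric autoregression. Probab. Theory Relat. Fields **144**, 53–77 (2009)
17. Nagaev, S.V.: Some limit theorems for stationary Markov chains. Theory Probab. Appl. **2**, 378–406 (1957)
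18. Neumann, M.H., Paparoditis, E.: Goodness-of-fit tests for Markovian time series models: central limit theory and bootstrap approximations. Bernoulli **14**, 14–46 (2008)
19. Neumeyer, N., Van Keilegom, I.: Bootstrap of residual processes in regression: to smooth or not to smooth? Biometrika **106**, 385–400 (2019)
20. Wu, K.: Prediction inference of time series with standard ReLU deep neural networks. arXiv:2608.15362 (2026)
21. Wu, K., Politis, D.N.: Bootstrap prediction inference of non-linear autoregressive models. arXiv:2306.04126 (2023)
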